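# Two-sample Kolmogorov–Smirnov inequalities: exponential bounds without the null hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greene and Wellner bounded the tail of the one-sided two-sample Kolmogorov–Smirnov statistic by $\exp(-2t^2N/(N+1))$. They assumed equal sample sizes and one continuous distribution for all $N$ observations. We remove these assumptions. For any sample sizes and arbitrary independent observations, the centered statistic has tail at most $(1+o(1))e^{-2t^2}$ as $t\to\infty$, where the $o(1)$ depends on $t$ alone. The exponent and the leading constant are best possible, whereas earlier bounds for two different populations carry a prefactor of order $t$. For equal sample sizes we also prove two exact extensions. For $t\ge1$, the Greene–Wellner bound holds unchanged for any two populations once the population distance is subtracted. And among independent samples with equal average distributions, the two-sided statistic is stochastically largest in the i.i.d. case.

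## 1. Introduction: Hoeffding's bound and weighted empirical processes

Let $\xi_1,\dots,\xi_N$ be independent, with arbitrary distribution functions $F_1,\dots,F_N$. Let $w_1,\dots,w_N$ be real weights of either sign, with $\sum w_i^2=1$, and put
$$\mathbb Z(x)=\sum_{i=1}^N w_i\{1(\xi_i\le x)-F_i(x)\}.$$
At each fixed $x$, Hoeffding [1963] gives
$$P(\mathbb Z(x)\ge t)\le e^{-2t^2},\qquad t>0. \tag{1.1}$$
What does it cost to take the supremum over $x$?

With equal weights and equal distributions it costs nothing. This is the inequality of Dvoretzky et al. [1956] with the constant of Massart [1990], extended to all $t>0$ by Reeve [2024]. With equal weights and unequal distributions, the comparison of Bretagnolle [1981] costs a factor $e$; see Shorack and Wellner [1986], Chapter 25.

For general weights, the inequality of Marcus and Zinn [1984] has a smaller constant in the exponent. Concentration about the mean gives $\exp(-2(t-K)^2)$ for $t>K$; Proposition 2 of arXiv:2612.13212 has $K=4$. Such a bound exceeds (1.1) by a factor exponential in $t$. We show that the true cost tends to one.

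**Theorem 1.** *There is an absolute constant $C$ such that, for all $N$, all weights and distributions as above, and all $t\ge2$,*
$$P\Big(\sup_x\mathbb Z(x)\ge t\Big)\le\Big(1+C\sqrt{\frac{\log t}{t}}\Big)e^{-2t^2}.$$

The proof is in Section 3. We do not evaluate $C$.

## 2. Two-sample tests and weighted empirical connections

Take independent $X_i\sim F_i$, $i\le m$, and $Y_j\sim G_j$, $j\le n$, with empirical distribution functions $\mathbb F_m$ and $\mathbb G_n$. Write $N=m+n$, $\bar F=m^{-1}\sum F_i$, $\bar G=n^{-1}\sum G_j$, and
$$D^+_{m,n}=\sqrt{\frac{mn}N}\,\sup_x(\mathbb F_m-\mathbb G_n)(x),\qquad D_{m,n}=\sqrt{\frac{mn}N}\,\|\mathbb F_m-\mathbb G_n\|_\infty .$$
The weights $\sqrt{n/(mN)}$ on the first sample and $-\sqrt{m/(nN)}$ on the second turn $\mathbb Z$ into
$$\mathbb Z_{m,n}=\sqrt{\frac{mn}N}\,\{(\mathbb F_m-\mathbb G_n)-(\bar F-\bar G)\}.$$

Let $H_c$ be the hypothesis that all $N$ observations share one continuous distribution, and let $P_0$ denote probability under $H_c$. By Gnedenko and Korolyuk [1951],
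$$P_0\big(D^+_{n,n}\ge a/\sqrt{2n}\big)=b_a\equiv\binom{2n}{n-a}\Big/\binom{2n}n,\qquad a=0,\dots,n. \tag{2.1}$$
The main bound of Greene and Wellner [2015] rests on this formula. They credit the following form of it to L. Dümbgen.

**Theorem 2.** (Greene and Wellner) *If $m=n$, then for all $t>0$*
$$P_0(D^+_{n,n}\ge t)\le\exp\Big(-2\frac N{N+1}t^2\Big).$$

Wei and Dudley [2012] give related two-sided bounds. Both papers make conjectures for $m\ne n$, again under $H_c$.

Confidence bands for $\bar F-\bar G$, confidence limits for the distance between the populations, and power calculations all need bounds outside $H_c$. There the ranks are no longer uniformly distributed. For i.i.d. samples from $F$ and $G$, Underwood and Paillusson [2024] combine two one-sample inequalities. When $m=n$, their bound for
$$P\big(\,\big|D_{n,n}-\sqrt{n/2}\,\|F-G\|_\infty\big|>t\big) \tag{2.2}$$
is asymptotic to $\sqrt{8\pi}\,t\,e^{-2t^2}$, and they suggest that a tighter inequality may exist. The next section supplies one.

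## 3. Exponential bounds when $H_c$ fails

No continuity is assumed in the following theorem.

**Theorem 3.**

**A.** *For all $m,n$, all $F_i,G_j$ and all $t\ge2$,*
$$P\Big(\sup_x\mathbb Z_{m,n}(x)\ge t\Big)\le\Big(1+C\sqrt{\frac{\log t}t}\Big)e^{-2t^2}.$$

**B.** *Let $m=n$, $F_i\equiv F$, $G_j\equiv G$, and $\delta=\sup_x(F-G)(x)$. For integers $a$ with $n\delta\le a\le n$,*
$$P\big(D^+_{n,n}\ge a/\sqrt{2n}\big)\le b_a(1+\delta)^{n+a}(1-\delta)^{n-a}. \tag{3.1}$$
*Moreover, for all $t\ge1$,*
$$P\big(D^+_{n,n}-\sqrt{n/2}\,\delta\ge t\big)\le\exp\Big(-2\frac N{N+1}t^2\Big). \tag{3.2}$$

**C.** *Let $m=n$ and $\bar F=\bar G$. For all $t>0$,*
$$P(D_{n,n}\ge t)\le P_0(D_{n,n}\ge t)\le2\exp\Big(-2\frac N{N+1}t^2\Big).$$

**Proof. A.** It suffices to prove Theorem 1. We cut the line into short blocks, as in Pickands [1969]. On each block we combine an exponential change of measure with a normal approximation, in the spirit of Talagrand [1994, 1995]. Negative association controls the supremum within a block.

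Below, $c$ and $C$ are positive absolute constants whose values may change. By enlarging the constant in the theorem, we may assume that $t$ exceeds any given absolute constant.

*Step 1: reductions.* Discard zero weights. Suppose that $|w_j|>2/t$ for some $j$. If $|w_j|=1$, the probability is zero. Otherwise delete the $j$th term and divide by $\sqrt{1-w_j^2}$. Since
$$t\sqrt{1-w_j^2}\le t-tw_j^2/2\le t-|w_j|,$$
the new supremum is at least $t$ whenever the old one is. After finitely many repetitions we may assume $|w_i|\le2/t$ for all $i$.

Let $H=\sum w_i^2F_i$. Replace $\xi_i$ by $\tilde\xi_i=H(\xi_i-)+V_i\{H(\xi_i)-H(\xi_i-)\}$, where the $V_i$ are independent uniform variables. The mixture of the laws of the $\tilde\xi_i$ with weights $w_i^2$ is uniform, and $\xi_i=H^{-1}(\tilde\xi_i)$ almost surely. So the old process is the new one composed with $H$, and we may assume
$$\sum w_i^2F_i(x)=x,\qquad0\le x\le1. \tag{3.3}$$
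In particular each $F_i$ is continuous.

*Step 2: the Laplace transform.* Put $\lambda=4t$ and $\theta_i=\lambda w_i$, so that $0<|\theta_i|\le8$ and $\sum\theta_i^2=\lambda^2$. The function $p(\theta)=\theta^{-1}-(e^\theta-1)^{-1}$ takes values in $(0,1)$ and satisfies $|p(\theta)-1/2|\le C|\theta|$. Define $u_i(x)=F_i(x)-p(\theta_i)$ and
$$\mu_i(x)=1+F_i(x)(e^{\theta_i}-1)=\frac{e^{\theta_i}-1}{\theta_i}\{1+\theta_iu_i(x)\}. \tag{3.4}$$
Both $\mu_i$ and $1+\theta_iu_i$ lie in $[c,C]$, and $|\mu_i-1|\le C|\theta_i|$.

With $\Lambda(\theta)=\log\{(e^\theta-1)/\theta\}-\theta p(\theta)$, we have
$$\Gamma(x)\equiv\frac{\lambda^2}8-\log Ee^{\lambda\mathbb Z(x)}=\sum_i\Big\{\frac{\theta_i^2}8-\Lambda(\theta_i)\Big\}+\sum_i\{\theta_iu_i-\log(1+\theta_iu_i)\}.$$
The number $\Lambda(\theta)$ is the log-Laplace transform at $\theta$ of a centered Bernoulli$(p(\theta))$ variable. The second derivative of such a transform is less than $1/4$ except at one point, so $\Lambda(\theta)<\theta^2/8$ for $\theta\ne0$. Also $\Lambda(\theta)=\theta^2/8-\theta^4/576+O(\theta^6)$. By compactness, $\theta^2/8-\Lambda(\theta)\ge c\theta^4$ on $[-8,8]$.

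Since $z-\log(1+z)\ge z^2/(2+2|z|)$, the second sum is at least $\sum\theta_i^2g(u_i)$, where $g(u)=u^2/(2+16|u|)$ is convex. Set
$$\Delta(x)=\sum\theta_i^2\{u_i(x)^2+\theta_i^2\},\qquad x^*=\sum w_i^2p(\theta_i).$$
By (3.3), $\sum w_i^2u_i(x)=x-x^*$. Using $|u_i|\le1$ and Jensen's inequality, we obtain
$$\Gamma\ge c\Delta,\qquad\Gamma(x)\ge\lambda^2g(x-x^*),\qquad\Delta(x)\ge\lambda^2(x-x^*)^2. \tag{3.5}$$

*Step 3: the blocks.* The function
$$\Phi(x)=\sum_i\theta_i^2\int_0^{u_i(x)}(|v|+|\theta_i|)\,dv$$
is continuous and nondecreasing, and $|\Phi|\le\Delta$. Let $T=\sqrt{\lambda\log\lambda}$. For a partition $0=x_0<\dots<x_K=1$, write
$$\tau_k=\lambda^2(x_{k+1}-x_k),\qquad\phi_k=\Phi(x_{k+1})-\Phi(x_k).$$
Choose the partition so that $\tau_k/T+\phi_k=1$ on every block but the last, where this sum is at most $1$. With $\Gamma_k=\Gamma(x_k)$ and $\Delta_k=\Delta(x_k)$, we will show that
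$$P\Big(\sup_{[x_k,x_{k+1}]}\mathbb Z\ge t\Big)\le\frac{e^{-2t^2-\Gamma_k}}{\sqrt{2\pi}\,\lambda}\big\{\tau_k+C(1+\Delta_k)(T\phi_k+\log T)\big\}. \tag{3.6}$$

Fix $k$, evaluate $u_i$ and $\mu_i$ at $x_k$, and put $\varepsilon_i=F_i(x_{k+1})-F_i(x_k)$. Since $\int_u^{u+\varepsilon}|v|\,dv\ge\varepsilon|u|/4$,
$$\sum\theta_i^2\varepsilon_i=\tau_k\le T,\qquad\sum\theta_i^2\varepsilon_i(|u_i|+|\theta_i|)\le4\phi_k\le4. \tag{3.7}$$
Let $Q$ have $P$-density proportional to $e^{\lambda\mathbb Z(x_k)}$. Under $Q$ the $\xi_i$ remain independent, and to the right of $x_k$ the law of $\xi_i$ is $dF_i/\mu_i$. Put
$$W=\lambda\{\mathbb Z(x_k)-t\},\qquad R=\lambda\sup_{x_k\le x\le x_{k+1}}\{\mathbb Z(x)-\mathbb Z(x_k)\}.$$
The left side of (3.6) equals
$$e^{-2t^2-\Gamma_k}E_Q[e^{-W};\,W\ge-R]. \tag{3.8}$$

*Step 4: the supremum within a block.* We claim that
$$E_Qe^R\le\tau_k/2+C(T\phi_k+\log T),\qquad E_Qe^{2R}\le e^{CT}. \tag{3.9}$$
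Divide the block into finitely many cells, and let $\varepsilon_{il}$ be the $F_i$-mass of cell $l$. For each $i$, the cell indicators of $\xi_i$ are negatively associated under $Q$. This property survives multiplication by a common constant of either sign, unions of independent families, and summation over disjoint subfamilies (Joag-Dev and Proschan [1983]). Hence the increments of $\lambda\mathbb Z$ over the cells are negatively associated.

Theorem 1 of Shao [2000] states that replacing negatively associated variables by independent ones with the same marginals cannot decrease the expectation of a nondecreasing convex function of their maximal partial sum. Let $S_0=0,S_1,\dots,S_r$ be the partial sums of these independent replacements. Then
$$\begin{aligned}\kappa_j(\beta)\equiv\log Ee^{\beta S_j}&=\sum_{l\le j}\sum_i\Big\{\log\Big(1+\frac{(e^{\beta\theta_i}-1)\varepsilon_{il}}{\mu_i}\Big)-\beta\theta_i\varepsilon_{il}\Big\}\\&\le\sum_i\varepsilon_i\Big|\frac{e^{\beta\theta_i}-1}{\mu_i}-\beta\theta_i\Big|.\end{aligned}$$
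For $\beta=3$ the absolute value is at most $C\theta_i^2$, so $\kappa_j(3)\le CT$. The maximal inequality for the martingale $e^{3S_j-\kappa_j(3)}$ gives $P(\max S_j>v)\le e^{CT-3v}$. Therefore $Ee^{2\max S_j}\le e^{CT}$.

For $\beta=1$ the absolute value equals $\theta_i^2|u_i|/(1+\theta_iu_i)$, by (3.4). Thus $\kappa_j(1)\le C\phi_k$, by (3.7). Let $M_j=e^{S_j-\kappa_j(1)}$, $M^*=\max M_j$, and $\eta=E[M_r\log M_r]$. Doob's inequality followed by Jensen's inequality gives, as in Harremoës [2008],
$$EM^*\le1+E[M_r\log M^*]=1+\eta+E\Big[M_r\log\frac{M^*}{M_r}\Big]\le1+\eta+\log EM^*.$$
As $\log v\le v/2$, it follows that $EM^*\le1+\eta+\log(2+2\eta)$. When the mesh tends to zero,
$$\eta=\kappa_r'(1)-\kappa_r(1)\to\sum_i\frac{\varepsilon_i}{\mu_i}(\theta_ie^{\theta_i}-e^{\theta_i}+1)\le\sum_i\varepsilon_i\Big(\frac{\theta_i^2}2+C|\theta_i|^3\Big)\le\frac{\tau_k}2+C.$$
Along nested grids, the maximal partial sum of the original increments increases to $R$, by right-continuity. Hence $E_Qe^{2R}\le e^{CT}$ and $E_Qe^R\le e^{C\phi_k}(\tau_k/2+C\log T)$. Since $\phi_k\le1$ and $\tau_k\le T$, this proves (3.9).

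*Step 5: the left endpoint.* Let $B=\{i:x_k<\xi_i\le x_{k+1}\}$, and let $\mathcal G$ be generated by $B$ and $(\xi_i)_{i\in B}$. Both $R$ and $\Theta=\sum_{i\in B}\theta_i^2$ are $\mathcal G$-measurable. By (3.7), $E_Qe^\Theta\le e^{CT}$. Since $T=o(\lambda)$, the Cauchy–Schwarz inequality and (3.9) give, for large $\lambda$,
$$E_Q[e^{-W};\,W\ge-R,\ \Theta>\lambda]\le E_Q[e^R;\,\Theta>\lambda]\le e^{CT-\lambda/2}\le1/\lambda. \tag{3.10}$$

Given $\mathcal G$, the variable $W$ is a constant plus $\sum_{i\notin B}\theta_i\zeta_i$. Here the $\zeta_i$ are independent Bernoulli variables with parameters $q_i=F_i(x_k)e^{\theta_i}/(\mu_i-\varepsilon_i)$. (If the denominator vanishes, then $i\in B$ almost surely, and we set $q_i=1/2$.) We have
$$|q_i-1/2|\le C(|u_i|+|\theta_i|+\varepsilon_i).$$
This is trivial if $\varepsilon_i\ge\mu_i/2$, and otherwise it follows from the estimates in Step 2. So the conditional variance $\sigma^2$ of $W$ satisfies
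$$\sigma^2\ge\lambda^2/4-C(\Delta_k+T)-\Theta/4.$$

We claim that on $\{\Theta\le\lambda\}$,
$$E_Q[e^{-(W+R)};\,W+R\ge0\mid\mathcal G]\le\frac2{\sqrt{2\pi}\,\lambda}+\frac{C(1+\Delta_k)}{\lambda^2}. \tag{3.11}$$
The left side is at most $1$, so we may assume $\Delta_k\le c\lambda^2$ with $c$ small. Then $\sigma^2\ge\lambda^2/4-C(\Delta_k+\lambda)\ge\lambda^2/8$. By the Berry–Esseen theorem, the conditional distribution function of $W+R$ differs from a normal one with variance $\sigma^2$ by at most
$$\omega=C\sigma^{-3}\sum|\theta_i|^3\le C\sqrt{\Delta_k}/\lambda^2 .$$
Hence $Q(0\le W+R\le s\mid\mathcal G)\le s/(\sigma\sqrt{2\pi})+2\omega$. Integrating against $e^{-s}\,ds$ proves (3.11).

Multiply (3.11) by $e^R$ and take expectations. With (3.8)–(3.10) and $\tau_k\le\lambda$, this gives (3.6).

*Step 6: summation.* If $f\ge0$ is unimodal and $v_0\le v_1\le\cdots$ has gaps at most $h$, then
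$$\sum_k f(v_k)(v_{k+1}-v_k)\le\int f+h\sup f. \tag{3.12}$$
Take $v_k=\lambda(x_k-x^*)$, whose gaps are $\tau_k/\lambda\le T/\lambda$, and $f(v)=\exp\{-v^2/(2+16|v|/\lambda)\}$. Since $f(v)-e^{-v^2/2}\le4|v|^3f(v)/\lambda$, we have $\int f\le\sqrt{2\pi}+C/\lambda$. By (3.5),
$$\frac1{\sqrt{2\pi}\,\lambda}\sum_k e^{-\Gamma_k}\tau_k\le1+\frac{CT}\lambda .$$

For the remaining terms, $(1+\Delta_k)e^{-\Gamma_k}\le Ce^{-c\Delta_k}$. Apply (3.12) twice more, using $\Delta_k\ge|\Phi(x_k)|$ and $\Delta_k\ge v_k^2$, to get
$$\sum e^{-c\Delta_k}\phi_k\le C,\qquad\sum e^{-c\Delta_k}\tau_k\le C\lambda.$$
Since $\tau_k/T+\phi_k=1$ on all blocks but one, also $\sum e^{-c\Delta_k}\le C\lambda/T$. Summing (3.6) now yields
$$e^{2t^2}P(\sup\mathbb Z\ge t)\le1+C\Big(\frac T\lambda+\frac{\log T}T\Big)\le1+C\sqrt{\frac{\log t}t}.$$
This proves Theorem 1 and part A.

**B.** The case $\delta=1$ is trivial, so assume $\delta<1$. We first pass to two shifted uniform laws. Such extremal alternatives are familiar from power calculations; see Birnbaum [1953], Vincze [1967], and the asymptotic analysis of Álvarez-Esteban et al. [2016].

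Write $X_i=F^{-1}(U_i)$ and $Y_j=G^{-1}(V_j)$ with independent uniform variables. Since $G\ge F-\delta$, the statistic $D^+_{n,n}$ is at most the one computed from the samples $(U_i)$ and $(V_j+\delta)$. Let $I=\#\{i:U_i\le\delta\}$ and $J=\#\{j:V_j+\delta>1\}$. These are independent Binomial$(n,\delta)$ variables.

Given $I=i$ and $J=j$, the difference of the two counting functions first rises to $i$. It then makes $n-i$ up steps and $n-j$ down steps in uniformly random order, and finally falls from $j$ to $0$. If $i,j\le a$, the reflection principle shows that it reaches $a$ with probability
$$\Pi(i,j)=\frac{(n-i)!\,(n-j)!}{(n-a)!\,(n+a-i-j)!}.$$
Define $\Pi$ by this formula for all $0\le i,j\le n$, with value $0$ when $i+j>n+a$.

If $i\le a<j$, then $\Pi(i,j)=\binom{n-i}{j-a}/\binom{n-a}{j-a}\ge1$. If $i>a$, then $\Pi(i,j)=\binom{n-j}{i-a}/\binom{n-a}{i-a}$ is convex and nonincreasing in $j$, and equals $1$ at $j=a$. Since $EJ\le a$, Jensen's inequality then gives $E\,\Pi(i,J)\ge1$. So for every $i$, the probability of reaching $a$ given $I=i$ is at most $E\,\Pi(i,J)$. Finally,
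$$E\,\Pi(I,J)\le\frac{n!^2(1-\delta)^{n-a}}{(n-a)!}\sum_{i+j\le n+a}\frac{\delta^{i+j}(1-\delta)^{n+a-i-j}}{i!\,j!\,(n+a-i-j)!}.$$
The multinomial theorem gives (3.1).

For (3.2), take $a=\lceil n\delta+t\sqrt{2n}\,\rceil$. We may assume $a\le n$, since otherwise the probability is zero. Put
$$x=a/n,\qquad h=1-\delta/x\in(0,1],\qquad L=nx^2h^2\ge2t^2\ge2.$$
Dümbgen's proof of Theorem 2 uses the identity $\log b_a=-2\sum_{i=1}^a\operatorname{artanh}\{(2i-1)/(N+1)\}$. Expanding this and $\log(1\pm\delta)$ in power series, the logarithm of the right side of (3.1) becomes $\sum_{j\text{ odd}}A_j$, where
$$A_j=\frac{2nx^{j+1}}{j(j+1)}\{(1-h)^j(1+jh)-\rho_j\},\qquad\rho_j=\Big(\frac N{N+1}\Big)^j\frac{j+1}{a^{j+1}}\sum_{i=1}^a\big(i-\tfrac12\big)^j.$$

Now $1\ge h^2=Ln/a^2\ge2/a$, and $\sum_{i\le a}(i-\frac12)^j\ge(a-\frac12)^{j+1}/(j+1)$. Therefore
$$\rho_j\ge\Big(1-\frac1{2a}\Big)^{3j}\ge\Big(1-\frac2a\Big)^j\ge(1-h^2)^j\ge(1-h)^j(1+jh).$$
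Thus every $A_j\le0$, and we keep only $A_1$ and $A_3$. As $\rho_1=N/(N+1)$,
$$A_1=-\frac N{N+1}L+\frac{nx^2(1-h^2)}{N+1}\le-\frac N{N+1}L+\frac{x^2(1-h^2)}2 .$$
Next, $\rho_3=(N/(N+1))^3(1-1/(2a^2))$, so
$$nx^2(1-\rho_3)\le\frac{3n}{2n+1}+\frac1{2n}\le\frac32.$$
Using $(1-h)^3(1+3h)=1-h^2(6-8h+3h^2)$ and $L\ge2$, we get
$$A_3\le\frac{x^2}6\Big\{\frac32-2(6-8h+3h^2)\Big\}.$$
Adding the two bounds,
$$A_1+A_3\le-\frac N{N+1}L-\frac{x^2}6\Big(9h^2-16h+\frac{15}2\Big).$$
The quadratic has discriminant $256-270<0$, so it is positive. This proves (3.2).

**C.** The second inequality follows from Theorem 2. For the first we need four facts about Lorentzian polynomials, which are the homogeneous strongly log-concave polynomials (Brändén and Huh [2020], Theorem 2.30). We use multi-index notation. The numbers in (i)–(iii) refer to that paper.

(i) Products of linear forms with nonnegative coefficients are Lorentzian. The class is preserved by nonnegative linear substitutions and by the linear map $y^\beta\mapsto y^\beta/\beta!$ (Proposition 2.2, Theorem 2.10, Corollary 3.7).

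(ii) Suppose that $\mathcal J\subset\mathbb N^r$ is M-convex: whenever $\gamma,\gamma'\in\mathcal J$ and $\gamma_i>\gamma'_i$, some $j$ has $\gamma_j<\gamma'_j$ and $\gamma-e_i+e_j\in\mathcal J$. Then $\sum_{\gamma\in\mathcal J}y^\gamma/\gamma!$ is Lorentzian (Theorem 3.10).

(iii) Let $\mathcal T$ be a degree-preserving linear map defined on the monomials $y^\beta$, $\beta\le\kappa$. If its symbol $\sum_{\beta\le\kappa}\binom\kappa\beta\mathcal T(y^\beta)u^{\kappa-\beta}$ is Lorentzian, then $\mathcal T$ preserves the class (Theorem 3.2).

(iv) If $f$ is Lorentzian of degree $n$ in $n$ variables, the coefficient of $z_1\cdots z_n$ is at least $(n!/n^n)\inf_{z>0}f(z)/\prod z_i$ (Gurvits [2009], Theorem 3.5).

By the transformation in Step 1, with $H=\bar F=\bar G$, we may assume that both averages are uniform on $[0,1]$. Let $a=\lceil t\sqrt{2n}\,\rceil$ and $\mathcal E=\{n\|\mathbb F_n-\mathbb G_n\|_\infty<a\}$. We must show $P(\mathcal E)\ge P_0(\mathcal E)$, and may assume $P_0(\mathcal E)>0$.

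Divide $(0,1]$ into $d$ equal cells. Let $\mathcal B$ consist of the pairs $(\alpha,\beta)\in\mathbb N^d\times\{0,\dots,n\}^d$ with equal totals such that every partial sum of $\alpha-\beta$ has modulus less than $a$. Let $\mathcal E_d\supset\mathcal E$ be the event that the two vectors of cell counts form a pair in $\mathcal B$.

Consider the set $\mathcal J$ of vectors $(\alpha_1,n-\beta_1,\dots,\alpha_d,n-\beta_d)$ with $(\alpha,\beta)\in\mathcal B$. It is defined by a fixed total and by interval constraints on coordinates and partial sums. To see that it is M-convex, take $\gamma,\gamma'\in\mathcal J$ with $\gamma_i>\gamma'_i$, and let $s_0=0,s_1,\dots,s_{2d}=0$ be the partial sums of $\gamma-\gamma'$.

- If $s_i>0$, take the least $j>i$ with $s_j\le0$.
- Otherwise $s_{i-1}<0$, and we take the greatest $j<i$ with $s_{j-1}\ge0$.

In both cases $\gamma_j<\gamma_j'$. Passing to $\gamma-e_i+e_j$ moves each affected coordinate and partial sum one step toward its value at $\gamma'$, so all constraints still hold.

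With $\kappa=(n,\dots,n)$, the map $y^\beta\mapsto\beta!\sum_{\alpha:(\alpha,\beta)\in\mathcal B}v^\alpha/\alpha!$ has symbol
$$\kappa!\sum_{(\alpha,\beta)\in\mathcal B}\frac{v^\alpha u^{\kappa-\beta}}{\alpha!\,(\kappa-\beta)!}.$$
By (i)–(iii), the map $\mathcal S:y^\beta\mapsto\sum_{\alpha:(\alpha,\beta)\in\mathcal B}v^\alpha/\alpha!$ therefore preserves Lorentzian polynomials.

For two lists of $n$ finite measures, let $\Psi(\,\cdot\,;\,\cdot\,)$ be their product measure of $\mathcal E_d$. Put $F_z=n^{-1}\sum z_iF_i$ and $G_{z'}=n^{-1}\sum z'_jG_j$. Take any list $\nu$, with cell masses $\nu_{jl}$. Then $\Psi(F_z,\dots,F_z;\nu)$ equals $n!\,\mathcal S(\prod_j\sum_l\nu_{jl}y_l)$, evaluated at the cell masses of $F_z$. So it is Lorentzian in $z$, and its coefficient of $z_1\cdots z_n$ is $(n!/n^n)\Psi(F_1,\dots,F_n;\nu)$. The same holds with the samples interchanged. Two applications of (iv) give
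$$P(\mathcal E_d)\ge\inf_{z,z'>0}\frac{\Psi(F_z,\dots,F_z;G_{z'},\dots,G_{z'})}{\prod z_i\prod z_j'}. \tag{3.13}$$

Let $P_0$ be the law of $2n$ independent uniform observations. The event $\mathcal E$ is invariant under permutations within samples and under interchange of the samples. Hence all $2n$ observations have the same law under $P_0(\cdot\mid\mathcal E)$. This law is uniform, because $\mathcal E$ depends only on the ranks, which are independent of the pooled order statistics.

Writing densities in lower case, Jensen's inequality bounds the numerator in (3.13) below by
$$E_0\Big[1_{\mathcal E}\prod f_z(X_i)\prod g_{z'}(Y_j)\Big]\ge P_0(\mathcal E)\exp\Big(n\int_0^1\log f_z+n\int_0^1\log g_{z'}\Big).$$
Since $n^{-1}\sum f_i=1$, concavity gives $\log f_z\ge n^{-1}\sum f_i\log z_i$. Thus $n\int\log f_z\ge\sum\log z_i$, and likewise for $g_{z'}$. So (3.13) yields $P(\mathcal E_d)\ge P_0(\mathcal E)$. As $d\to\infty$ through powers of two, $\mathcal E_d$ decreases to $\mathcal E$, which completes the proof. ∎

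## 4. Some comparisons and consequences

### 4.1. Two-sided tail bounds

Let $K_{m,n}$ be the least constant such that
$$P(\|\mathbb Z_{m,n}\|_\infty\ge t)\le K_{m,n}e^{-2t^2}$$
for all $t>0$ and all $F_i,G_j$. Wei and Dudley [2012] studied the corresponding constant under $H_c$. Massart's value $2$ turns out to be asymptotically correct without that hypothesis.

**Corollary 1.** *We have $\sup_{m,n}K_{m,n}<\infty$, and $K_{m,n}\to2$ as $m\wedge n\to\infty$.*

**Proof.** Boundedness follows from Theorem 3A applied to both signs. The Brownian bridge limit under $H_c$ gives $\liminf K_{m,n}\ge2$.

By Theorem 3A, it suffices to prove the upper bound along sequences with $m\wedge n\to\infty$ and $t$ converging to a finite limit. We may assume (3.3). Since $\max|w_i|\to0$, a subsequence of the processes converges weakly to a continuous centered Gaussian process (Shorack and Wellner [1986], Section 3.3). In the notation of Section 1, the covariance of $\mathbb Z$ is
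$$x\wedge y-xy-\sum w_i^2(F_i(x)-x)(F_i(y)-y).$$
So the limiting covariance is that of a Brownian bridge minus a positive semidefinite kernel. By Anderson [1955], the supremum norm of the limit is stochastically at most that of the bridge, whose tail is at most $2e^{-2t^2}$. The portmanteau theorem finishes the proof. ∎

For equal sizes we obtain an explicit bound for (2.2), with a constant in place of the prefactor $\sqrt{8\pi}\,t$.

**Corollary 2.** *In the setting of Theorem 3B, for $t\ge1$,*
$$P\big(\,\big|D_{n,n}-\sqrt{n/2}\,\|F-G\|_\infty\big|\ge t\big)\le3\exp\Big(-2\frac N{N+1}t^2\Big).$$

**Proof.** For the upper deviation, apply (3.2) to $(F,G)$ and to $(G,F)$. For the lower deviation, apply (1.1) at points where $|F-G|$ approaches its supremum. ∎

Theorem 3C shows that the usual exact critical values of the two-sided test remain valid whenever the observations are independent, $m=n$ and $\bar F=\bar G$. The same is true of Wei and Dudley's equal-size bounds. Unlike Bretagnolle's one-sample tail bound, no factor $e$ is lost.

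This exact comparison can fail for $m\ne n$. Take $m=2$, let the $Y_j$ be uniform, and let $n\to\infty$. Under $H_c$, the probability of $\|\mathbb F_2-\mathbb G_n\|_\infty<3/8$ tends to $1/8$. It tends to $0$ if $X_1$ is uniform on $(\frac18,\frac38)\cup(\frac58,\frac78)$ and $X_2$ is uniform on the rest of $[0,1]$.

### 4.2. One-sided tail bounds

Under $H_c$, $P_0(D^+_{m,n}\ge t)\to e^{-2t^2}$ as $m\wedge n\to\infty$. Hence neither the exponent nor the leading constant in Theorem 3A can be improved. At $\delta=0$, the right side of (3.1) is the exact probability (2.1), and (3.2) is the bound of Theorem 2.

Three examples show that the one-sided null results do not extend unchanged to all $t>0$.

(a) *Part A.* Take i.i.d. samples from the uniform laws on $[0,1]$ and $[1,2]$, with $m=n\to\infty$. Then $P(\sup\mathbb Z_{n,n}\ge t)\to2e^{-4t^2}-e^{-8t^2}$, which exceeds $e^{-2t^2}$ for small $t$.

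(b) *Part B.* Take $n=1$, the uniform laws on $[0,1]$ and $[\frac12,\frac32]$, and $t=1/\sqrt8$. The left side of (3.2) is $7/8$, and the right side is $e^{-1/6}<7/8$.

(c) *Part C.* If $F_i=G_i$ is uniform on $[i-1,i]$, then $P(D_{n,n}^+\ge1/\sqrt{2n})=1-2^{-n}$. For $n\ge2$ this exceeds $b_1=n/(n+1)$.

All three failures occur at small $t$. This suggests the following statement, which we have not proved.

**Conjecture.** There is an absolute constant $t_0$ such that, in the setting of Theorem 1, $P(\sup_x\mathbb Z(x)\ge t)\le e^{-2t^2}$ for all $t\ge t_0$.
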